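# The computational cost of pre-whitening in sparse linear models with correlated noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Gaussian linear model with known noise covariance, whitening keeps all the information about the signal but can ruin the conditioning of the design. We ask whether an efficient algorithm can repair the damage from the whitened data alone. Take an $n\times p$ design whose restricted isometry constants have the same order as those of a Gaussian matrix, a $k$-sparse signal with $k\lesssim n/\log p$, and noise of variance at most one along each column. Before whitening, a greedy algorithm has squared error $O(k\log p)$. After whitening, this rate is still attainable in polynomial time if $k\lesssim\sqrt{n/\log p}$. For larger $k$ we give a polynomial-time estimator with squared error $O(k^2\log^2p)$, whatever the condition number of the covariance. Assuming a published conjecture on sparse PCA with a negative spike, we prove that the exponent 2 cannot be lowered when $k\asymp n^c$, $1/2<c<1$ and $p=n^2$, even for white noise plus one common factor. Under this conjecture, whitening thus costs a constant factor below square-root sparsity and a factor $k^{1+o(1)}$ above it.

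**Keywords:** High-dimensional linear models; Correlated noise; Preconditioning; Computational lower bounds

## 1. Introduction

We study the model

$$Z=\Psi\alpha+\eta,\qquad \eta\sim N(0,\Gamma),$$

in which the $n\times p$ design $\Psi$ and the positive definite covariance $\Gamma$ are known, and $\alpha$ has at most $k$ nonzero coordinates. The textbook treatment passes to

$$Y=X\alpha+\xi,\qquad X=\Gamma^{-1/2}\Psi,\quad Y=\Gamma^{-1/2}Z,\quad \xi\sim N(0,I_n),\tag{1}$$

and makes no further use of $\Gamma$. No information is lost, since $(X,Y)$ determines the likelihood.

Giuliani (2016) declines to take this step, because $X$ may be badly conditioned even when $\Psi$ is not. He keeps $\Psi$ and runs a greedy procedure whose thresholds are weighted by the noise level along each column. His analysis assumes low coherence rather than the restricted isometry property (RIP).

This leaves open whether the damage is real. We know that $X$ is a good design multiplied on the left by some matrix. An algorithm might find that matrix, or another that serves as well, or do without one. *Can an efficient estimator which sees only the whitened data match a greedy procedure run on the original data?*

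The answer turns on the distinction between coherence and RIP. For designs of Gaussian quality and noise of variance at most one along each column, we obtain the following squared errors in polynomial time (Corollary 1).

| Sparsity $k\asymp n^c$, with $p=n^2$ | Original data | Whitened data |
|---|---|---|
| $c<1/2$ | $O(k\log p)$ | $O(k\log p)$ |
| $1/2<c<1$ | $O(k\log p)$ | $O(k^2\log^2p)$, and under (H) not $k^{2-\varepsilon}$ |

Here (H) is the sparse PCA hypothesis of Buhai et al. (2024), recalled in Section 2. The two bounds in the last cell are our main results. The other entries follow from known techniques.

Earlier work on whitening examines particular methods or covariances. Arias-Castro and Eldar (2011) show that whitening nearly preserves RIP when $\Gamma$ is close to a multiple of the identity, and Kotekal and Gao (2023) treat equicorrelated noise in the sequence model. The usual bounds for the Lasso and the Dantzig selector (Bickel et al., 2009), applied to (1), involve $\max_j\|X_j\|$, which is unbounded under our assumptions. Left preconditioners are studied by Wauthier et al. (2013), Jia and Rohe (2015), and Nouraie and Muller (2026). Kelner et al. (2023) handle designs that satisfy RIP after an unknown reweighting of the rows. Our upper bound allows an arbitrary unknown left factor.

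On the side of lower bounds, Zhang et al. (2014), Buhai et al. (2024) and Kelner et al. (2024) separate efficient estimators from exhaustive search on ill-conditioned designs. The last two papers, which also start from a negative spike, are the closest to ours. We need instances that are hard in one representation and easy for a greedy algorithm in another, and the resulting bound is matched by an algorithm. That reduction to a sufficient statistic can make estimation intractable was discovered for graphical models by Bresler et al. (2014) and Montanari (2015). We find this phenomenon in the Gaussian linear model and determine its size.

Section 2 gives the assumptions, Section 3 the procedures and Section 4 the rates. Section 5 discusses their scope, and Section 6 contains the proofs.

## 2. Model and assumptions

### 2.1. Design and noise

We write $\|\cdot\|$ for the Euclidean and operator norms, $B_j$ for the $j$th column of a matrix $B$, and $\mathcal S$ for the support of $\alpha$. For a $p\times p$ matrix $B$, let

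$$\|B\|_{(\ell)}=\max_{|\mathcal C|\le \ell}\|B_{\mathcal C\mathcal C}\|.$$

The usual factor $n^{-1/2}$ is absorbed into $\Psi$, so the Gram matrix is $G=\Psi^t\Psi$.

**Definition 1.** The design $\Psi$ has *order* $s$ if $\|G-I\|_{(\ell)}\le\sqrt{\ell/s}$ for every integer $1\le\ell\le s$.

A matrix with independent $N(0,1/n)$ entries has order $n/(81\log p)$ with high probability; see (4) below. Throughout, $\Psi$ has order $s$ and

$$400k\le s\le n\le p.$$

The noise enters through

$$w_j^2=\Psi_j^t\Gamma\Psi_j,\qquad \sigma_\ell^2=\|\Psi^t\Gamma\Psi\|_{(\ell)}.$$

The weights $w_j$ are the column norms induced by $\Gamma$, as in Giuliani (2016). Thus $\sigma_1=\max_jw_j$ is the largest noise level along one column, and $\sigma_k$ is the largest along a unit combination of $k$ columns. Bounding an operator norm by a trace gives $\sigma_1^2\le\sigma_k^2\le k\sigma_1^2$.

For $1\le\theta\le k$, let $\mathcal M(s,\theta)$ be the set of pairs $(\Psi,\Gamma)$ such that $\Psi$ has order $s$, $\sigma_1^2\le1$ and $\sigma_k^2\le\theta$.

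### 2.2. Whitened estimators

A *whitened estimator* is an algorithm, possibly randomized, whose input is $(X,Y)$ together with the parameters of the class, namely $k$, $s$ and bounds on $\sigma_1$ and $\sigma_k$. Its output need not be sparse. Any algorithm that accesses the data only through the likelihood is of this kind. As is customary for Gaussian reductions, we ignore the rounding of real numbers.

### 2.3. The hardness hypothesis

Let $h$ be uniform among the vectors of $\mathbb R^p$ with exactly $k$ nonzero entries, each equal to $\pm k^{-1/2}$. Put $x=(-1,\sqrt k\,h)/\sqrt{k+1}\in\mathbb R^{p+1}$. Given $h$, we observe independent samples from one of the laws

$$\text{null: } N(0,I_{p+1}),\qquad\qquad \text{planted: } N\Big(0,\;I_{p+1}-\frac{k+1}{k+2}\,xx^t\Big).$$

**Hypothesis (H).** For every $\delta>0$ and $k^2\le p\le k^{O(1)}$, no randomized polynomial-time test using at most $k^{2-\delta}$ samples distinguishes these cases with both error probabilities tending to zero.

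This is a special case of Assumption 1.4 of Buhai et al. (2024), who prove its low-degree and statistical query versions. Further evidence is given by Ding et al. (2021) and Kelner et al. (2024). We use (H) only for the lower bound.

## 3. The procedures

### 3.1. A weighted greedy procedure

Let $U$ be an $n\times p$ matrix with nonzero columns that does not depend on $Y$, and set $\lambda_j=2\|U_j\|\sqrt{\log p}$. Let $\mathrm{soft}_\lambda$ soft-threshold coordinate $j$ at $\lambda_j$, and let $\mathrm{top}_k$ keep $k$ coordinates of largest absolute value. Starting from $a^0=0$, iterate

$$a^{i+1}=\mathrm{top}_k\Big(\mathrm{soft}_\lambda\big(a^i+U^t(Y-Xa^i)\big)\Big).$$

Return $\hat\alpha(U)=a^J$, where $J$ is the least integer with $2^J\min_j\lambda_j\ge2(\|U^tY\|+\|\lambda\|)$. This is a weighted form of iterative hard thresholding (Blumensath and Davies, 2009).

For $U^\ast=\Gamma^{1/2}\Psi$ we have $(U^\ast)^tY=\Psi^tZ$, $(U^\ast)^tX=G$ and $\|U_j^\ast\|=w_j$. The first iteration is then componentwise regression on the original data, followed by weighted thresholding. A whitened estimator does not know $U^\ast$.

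### 3.2. Recolouring

The second procedure builds a substitute for $\Gamma$ from $X$. Given $\sigma\ge\sigma_k$, put $\tau=\sigma^2s/n$. For $d\in(0,\infty)^p$, define

$$V(d)=\tau^{-1}I_n+\sum_{j=1}^pd_jX_jX_j^t,\qquad L_j(d)=X_j^tV(d)^{-1}X_j.$$

1. Set $d^1_j=n/p$, and $d_j^{i+1}=d_j^iL_j(d^i)$ for $i=1,\dots,T$, where $T=\lceil\log_2p\rceil$.
2. Set $\bar d=T^{-1}\sum_{i=1}^Td^i$ and $W=V(\bar d)^{-1}$.
3. Return a solution $\tilde\alpha$ of the linear program
$$\min\|a\|_1\quad\text{subject to}\quad\|X^tW(Y-Xa)\|_\infty\le\sqrt{8\tau\log p}.$$

Steps 1 and 2 are the John ellipsoid iteration of Cohen et al. (2019), with a ridge term that limits the amplification of the noise. Step 3 is the Dantzig selector (Candès and Tao, 2007) in the metric $W$.

## 4. Rates of convergence

We begin with the benchmark on the original data.

**Proposition 1.** *With probability at least $1-1/p$,*

$$\|\hat\alpha(U^\ast)-\alpha\|^2\le324\log p\sum_{j\in\mathcal S}w_j^2\le324\,\sigma_1^2\,k\log p.$$

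Whitening can be undone if the coherence is low, or if enough time is allowed.

**Theorem 1.**

*(a) Suppose that every entry of $G-I$ has absolute value at most $1/(12k)$, as is the case when $s\ge288k^2$. Then a polynomial-time whitened estimator has squared error at most $324\log p\sum_{j\in\mathcal S}w_j^2$ with probability at least $1-1/p$.*

*(b) In general, a whitened estimator based on a convex program of size $p^{O(1+k^2/s)}$ has squared error at most $324\,\sigma_1^2k\log p$ with probability at least $1-1/p$.*

The next bound holds in polynomial time at every sparsity $k\le s/400$, with no further condition on $\Gamma$.

**Theorem 2.** *For any input $\sigma\ge\sigma_k$, the recoloured estimator satisfies, with probability at least $1-1/p$,*

$$\|\tilde\alpha-\alpha\|^2\le2^{17}\,\frac ns\,\sigma^2\,k\log p.$$

Compared with Proposition 1, there are two losses: $\sigma_1$ is replaced by $\sigma_k$, and a factor $n/s$ appears. Above square-root sparsity both are necessary under (H), and they multiply.

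**Theorem 3.** *Assume (H) and fix $\varepsilon\in(0,1)$. Let $n,p,s,\theta$ be efficiently computable functions of $k$ such that, for large $k$,*

$$k^2\le p\le k^{O(1)},\qquad n\le k^{2-\varepsilon},\qquad 400k\le s\le\frac{n}{4800\log p},\qquad1\le\theta\le k.$$

*No polynomial-time whitened estimator $\hat\alpha$ satisfies*

$$\mathbb P\Big(\|\hat\alpha-\alpha\|^2\le\frac ns\,\theta\,k^{1-\varepsilon}\Big)\ge\frac12\tag{2}$$

*for all large $k$, all $(\Psi,\Gamma)\in\mathcal M(s,\theta)$ and all $k$-sparse $\alpha$.*

*If $\theta=k$ and $s=n/(4800\log p)$, this remains true when $\Gamma$ is required to be a multiple of the identity plus a positive semidefinite matrix of rank one.*

In this range, and under (H), the best squared error of an efficient whitened estimator over $\mathcal M(s,\theta)$ is therefore $(n/s)\,\theta\,k^{1+o(1)}$. Specializing to designs of Gaussian quality gives the table of Section 1.

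**Corollary 1.** *Fix $a>1$, and let $n=\lceil k^a\rceil$, $p=n^2$ and $s=n/(4800\log p)$. Consider all models with a design of order $s$ and weights $w_j\le1$. On the original data, squared error $O(k\log p)$ is attained in polynomial time with probability tending to one. For polynomial-time whitened estimators:*

*(i) if $a>2$, the same guarantee is attained;*

*(ii) if $a<2$, squared error $O(k^2\log^2p)$ is attained with probability tending to one;*

*(iii) if $a<2$ and (H) holds, then for no $\varepsilon>0$ can squared error $k^{2-\varepsilon}$ be guaranteed with probability $1/2$, even for white noise plus one common factor.*

Indeed, this class is $\mathcal M(s,k)$. The three claims follow from Theorem 1(a), Theorem 2 with $\sigma^2=k$, and Theorem 3 with $\varepsilon$ small. The benchmark $k\log p$ is itself of minimax order, already for white noise (Raskutti et al., 2011).

## 5. Discussion

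**Where the loss comes from.** The hard instances of Corollary 1 have a common noise factor aligned with $\Psi\alpha$. Its variance is of order $k$, but its effect is shared among the $k$ active columns, so every weight $w_j$ stays bounded. Whitening shrinks this direction by a factor of order $\sqrt k$. It then looks like many other weak directions of $X$, and an efficient algorithm cannot tell which one to amplify. On the original data, a single screening pass solves these instances (Remark 1).

**Preconditioning.** Model (1) is an ordinary white-noise regression, and $\Gamma^{1/2}$ is a left preconditioner for it. Theorem 3 therefore shows, under (H), that no efficient estimator competes with a greedy algorithm supplied with the best left preconditioner. Theorem 2 bounds the advantage that such a preconditioner can give.

**Limitations.** By Theorem 1(b), the loss is purely computational, and our lower bound depends on (H). The bounds match only up to factors $k^{o(1)}$. We do not determine the rate when $s\ll k^2\ll n$, a range that is absent, up to logarithms, for designs of Gaussian quality. Finally, Theorem 3 is a worst-case statement. Its covariances are not diagonal, and its designs are not tight frames. If $\Psi\Psi^t$ is a multiple of the identity, then $\Gamma$ is proportional to $(XX^t)^{-1}$ and can be read off from $X$.

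## 6. Proofs

We repeatedly use the following consequence of the Gaussian tail bound. With probability at least $1-1/p$, each of $p$ centred Gaussian variables is at most $2\sqrt{\log p}$ times its standard deviation in absolute value.

### 6.1. Proofs of Proposition 1 and Theorem 1

**Lemma 1.** *If $\|U^tX-I\|_{(3k)}\le1/4$, then with probability at least $1-1/p$,*

$$\|\hat\alpha(U)-\alpha\|^2\le324\log p\sum_{j\in\mathcal S}\|U_j\|^2.$$

*Proof.* Put $B=U^tX-I$ and $e=U^t\xi$, and work on the event that $|e_j|\le\lambda_j$ for all $j$. We have

$$a^i+U^t(Y-Xa^i)=\alpha+e+b,\qquad b=B(\alpha-a^i).$$

Hence $c=\mathrm{soft}_\lambda(\alpha+e+b)$ satisfies $|c_j-\alpha_j|\le|b_j|+2\lambda_j\mathbf 1_{j\in\mathcal S}$.

Let $\mathcal C$ be the union of $\mathcal S$ and the $k$ indices retained from $c$. Then $a^{i+1}$ is a best $k$-sparse approximation of $c_{\mathcal C}$, and $\mathcal C\cup\mathrm{supp}(a^i)$ has at most $3k$ elements. Therefore

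$$\|a^{i+1}-\alpha\|\le2\|c_{\mathcal C}-\alpha\|\le2\|b_{\mathcal C}\|+4\|\lambda_{\mathcal S}\|\le\tfrac12\|a^i-\alpha\|+4\|\lambda_{\mathcal S}\|.$$

It follows that $\|a^J-\alpha\|\le2^{-J}\|\alpha\|+8\|\lambda_{\mathcal S}\|$. Moreover,

$$\tfrac34\|\alpha\|\le\|(\alpha+B\alpha)_{\mathcal S}\|\le\|U^tY\|+\|\lambda\|.$$

The choice of $J$ gives $2^{-J}\|\alpha\|\le\|\lambda_{\mathcal S}\|$, which also holds when $\alpha=0$. The error is thus at most $9\|\lambda_{\mathcal S}\|$. ∎

Proposition 1 follows because $\|G-I\|_{(3k)}\le\sqrt{3/400}<1/4$.

For Theorem 1(a), we optimize the columns of $U$ as in Juditsky and Nemirovski (2011) and Javanmard and Montanari (2014). Let $\hat U_j$ minimize $\|u\|$ subject to $\|X^tu-I_j\|_\infty\le1/(12k)$, where $I_j$ is the $j$th basis vector. The vector $U_j^\ast$ is feasible, so $\|\hat U_j\|\le w_j$. Also $\|\hat U^tX-I\|_{(3k)}\le3k/(12k)=1/4$, so Lemma 1 applies. The sufficient condition on $s$ holds because the entries of $G-I$ are bounded by $\sqrt{2/s}$.

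For part (b), we use the certification argument of Koiran and Zouzias (2014). Put $b=\lceil1152k^2/s\rceil$, so that $b\le3k$ and $2b\le s$. Let $\hat U$ minimize $\max_j\|U_j\|$ subject to

$$\|U^tX-I\|_{(2b)}\le\sqrt{2b/s}.$$

This program has size $p^{O(b)}$. Since $U^\ast$ is feasible, $\max_j\|\hat U_j\|\le\sigma_1$. Any set of $3k$ indices splits into $r\le6k/b$ groups of size at most $b$. Each of the corresponding $r^2$ blocks of $\hat U^tX-I$ has norm at most $\sqrt{2b/s}$. Hence

$$\|\hat U^tX-I\|_{(3k)}\le r\sqrt{2b/s}\le6k\sqrt{2/(bs)}\le1/4,$$

and Lemma 1 applies again. ∎

### 6.2. Proof of Theorem 2

The first lemma is the argument of Cohen et al. (2019), which is unaffected by the ridge term.

**Lemma 2.** *We have $\sum_j\bar d_j\le n$, and $\bar d_j\le1$ and $X_j^tWX_j\le2$ for every $j$.*

*Proof.* The columns of $X$ are nonzero, so all iterates are positive. From $V(d)\succeq d_jX_jX_j^t$ we get $d_jL_j(d)\le1$. Moreover,

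$$\sum_jd_jL_j(d)=\mathrm{tr}\big(I_n-\tau^{-1}V(d)^{-1}\big)\le n.$$

Thus every $d^i$ has entries at most 1 and sum at most $n$, and so does $\bar d$.

The function $1/L_j(d)=\min\{q^tV(d)q:\ q^tX_j=1\}$ is concave in $d$. By concavity and the arithmetic-geometric mean inequality,

$$\frac1{L_j(\bar d)}\ge\prod_{i=1}^TL_j(d^i)^{-1/T}=\Big(\frac{d_j^1}{d_j^{T+1}}\Big)^{1/T}\ge p^{-1/T}\ge\frac12.\qquad∎$$

The main step is that this normalization of the columns leaves a restricted eigenvalue of order $s/n$. The argument is related to the use of the quotient property in compressed sensing (Wojtaszczyk, 2010). Here the unknown pair $(\Psi,\Gamma)$ supplies a dual vector, which the algorithm never has to find.

**Lemma 3.** *If $\|v_{\mathcal S^c}\|_1\le\|v_{\mathcal S}\|_1$, then $v^tX^tWXv\ge\dfrac{s}{32n}\|v\|^2$.*

*Proof.* Assume $v\ne0$. Let $\mathcal A$ index the $k$ largest entries of $|v|$, and put $r=\|v_{\mathcal A}\|$ and $g=v_{\mathcal A}/r$. Then $\|v_{\mathcal A^c}\|_1\le\|v_{\mathcal A}\|_1\le\sqrt k\,r$ and $\|v_{\mathcal A^c}\|_\infty\le r/\sqrt k$. Consequently,

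$$\|v\|_1\le2\sqrt k\,r,\qquad\|v\|^2\le2r^2.$$

Write $Gg=g+f'+f''$, where $f'=\mathrm{top}_k((G-I)g)$. Definition 1 with $\ell=2k$ gives $\|f'\|\le\sqrt{2k/s}$, and hence $\|f''\|_\infty\le\sqrt{2/s}$. Since $s\ge400k$,

$$\langle Gg,v\rangle\ge r-\sqrt{2k/s}\,(\sqrt2+2)\,r\ge\tfrac34r.$$

Let $q=\Gamma^{1/2}\Psi g$, so that $X^tq=Gg$ and $\|q\|\le\sigma_k\le\sigma$. By Lemma 2 and $s\le n$,

$$q^tW^{-1}q=\frac{\|q\|^2}\tau+\sum_j\bar d_j(Gg)_j^2\le\frac ns+2\|g+f'\|^2+2n\|f''\|_\infty^2\le\frac{8n}s.$$

The Cauchy–Schwarz inequality now yields

$$\frac9{32}\|v\|^2\le\frac9{16}r^2\le\langle q,Xv\rangle^2\le\frac{8n}s\,v^tX^tWXv.\qquad∎$$

To finish, put $\mu=\sqrt{8\tau\log p}$. Since $W\preceq\tau I$, the variance of $X_j^tW\xi$ is

$$X_j^tW^2X_j\le\tau X_j^tWX_j\le2\tau.$$

So $\alpha$ is feasible in step 3 with probability at least $1-1/p$. On this event $\|\tilde\alpha\|_1\le\|\alpha\|_1$, and $v=\tilde\alpha-\alpha$ satisfies the hypothesis of Lemma 3. Also $\|X^tWXv\|_\infty\le2\mu$. Hence

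$$\frac s{32n}\|v\|^2\le2\mu\|v\|_1\le4\mu\sqrt k\,\|v\|,$$

which gives $\|v\|^2\le2^{14}(n/s)^2\mu^2k=2^{17}(n/s)\sigma^2k\log p$. ∎

### 6.3. Proof of Theorem 3

We first construct a random matrix $X$ which is the whitened design of a model in the class. We then simulate its data from planted samples without knowing $h$, and finally turn an estimator into a test.

For $0<\gamma\le1$, write

$$\Sigma_\gamma=I_p-(1-\gamma)hh^t.$$

We use two standard bounds. By Lemma 1 of Laurent and Massart (2000),

$$\mathbb P\big(\chi_m^2\notin[m/2,2m]\big)\le2e^{-m/16}.\tag{3}$$

Next, for $\ell\le m$, the singular values of an $m\times\ell$ standard Gaussian matrix lie within $\sqrt\ell+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Take $t=2\sqrt{\ell\log p}$ and a union bound over sets of columns. If $A$ has $m$ independent rows $N(0,\Sigma)$ with $\Sigma\preceq I_p$, we obtain, with probability at least $1-4/p$,

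$$\|m^{-1}A^tA-\Sigma\|_{(\ell)}\le9\sqrt{\frac{\ell\log p}m}\qquad\text{for all }\ell\le\frac m{9\log p}.\tag{4}$$

#### Step 1. The hidden design

Set

$$m=\lfloor n/2\rfloor,\qquad\gamma=\frac{2400\,s\log p}n.$$

The assumptions and $m\ge n/3$ imply

$$400/k\le\gamma\le1/2,\qquad\gamma m\ge800\,s\log p,\qquad m\ge1600\,s\log p.\tag{5}$$

We treat the case $n=2m$. If $n$ is odd, append a zero row to $X$ and an independent noise coordinate of unit variance.

Fix $h$. Let $A_1$ and $A_2$ be independent $m\times p$ matrices, with independent rows of laws $N(0,\Sigma_{2/k})$ and $N(0,\Sigma_\gamma)$ respectively. Put

$$u=\frac{A_2h}{\|A_2h\|},\qquad\beta=\frac{\theta\gamma m}{\|A_2h\|^2},$$

and define

$$X=\frac1{\sqrt m}\begin{pmatrix}A_1\\(\theta\gamma)^{-1/2}A_2\end{pmatrix},\qquad
\Gamma=\begin{pmatrix}I_m&0\\0&\frac{2\theta\gamma}k(I_m-uu^t)+\beta uu^t\end{pmatrix},\qquad\Psi=\Gamma^{1/2}X.\tag{6}$$

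**Lemma 4.** *With probability $1-o(1)$, uniformly in $h$, we have $(\Psi,\Gamma/5)\in\mathcal M(s,\theta)$ and $\theta/2\le\beta\le2\theta$.*

*Proof.* Since $\|A_2h\|^2/\gamma\sim\chi_m^2$, inequality (3) gives $\gamma m/2\le\|A_2h\|^2\le2\gamma m$ with probability $1-o(1)$. This bounds $\beta$.

Write

$$\frac{A_2^tu}{\|A_2h\|}=h+f,\qquad f=\frac{(I-hh^t)A_2^tu}{\|A_2h\|}.$$

The matrix $A_2(I-hh^t)$ is independent of $A_2h$. Given $A_2h$, the vector $f$ therefore has law $N(0,(I-hh^t)/\|A_2h\|^2)$. By (5), with probability $1-o(1)$,

$$\|f\|_\infty^2\le\frac{8\log p}{\gamma m}\le\frac1{100s}.\tag{7}$$

By (4) and (5), we may also assume that for all $\ell\le s$, both matrices $m^{-1}A_i^tA_i$ are within $\frac14\sqrt{\ell/s}$ of their expectations in $\|\cdot\|_{(\ell)}$.

Let $Q=m^{-1}A_2^t(I-uu^t)A_2$. Since $0\preceq Q\preceq m^{-1}A_2^tA_2$, we have $\|Q\|_{(\ell)}\le5/4$ for $\ell\le s$. From (6),

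$$G=X^t\Gamma X=m^{-1}A_1^tA_1+\frac2kQ+(h+f)(h+f)^t.\tag{8}$$

The last term restores the direction $h$, which is nearly absent from $A_1$. Indeed,

$$G-I=\big(m^{-1}A_1^tA_1-\Sigma_{2/k}\big)+\frac2k(hh^t+Q)+hf^t+fh^t+ff^t.$$

For $\ell\le s$ and large $k$ it follows that

$$\|G-I\|_{(\ell)}\le\Big(\frac14+\frac15+\frac1{100}\Big)\sqrt{\frac\ell s}+\frac5k\le\sqrt{\frac\ell s},$$

because $s\le k^{2-\varepsilon}$. Thus $\Psi$ has order $s$.

Similarly,

$$\Psi^t\Gamma\Psi=X^t\Gamma^2X=m^{-1}A_1^tA_1+\frac{2\theta\gamma}k\cdot\frac2kQ+\beta(h+f)(h+f)^t.$$

Here $2\theta\gamma/k\le1$, and $\|h+f\|_\infty\le1.005/\sqrt k$ by (7). So $\sigma_\ell^2\le2+3\theta\ell/k$ for $\ell\le k$. This gives $\sigma_1^2\le5$ and $\sigma_k^2\le5\theta$, and dividing $\Gamma$ by 5 completes the proof. ∎

If $\theta=k$ and $s=n/(4800\log p)$, then $\gamma=1/2$ and $2\theta\gamma/k=1$. In this case $\Gamma$ is the identity plus a rank-one term of size $\beta-1>0$. We will use (2) only on the models (6), so the last assertion of the theorem needs no separate argument.

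#### Step 2. Simulating the responses

Conditioning on one coordinate of a spiked sample is the device of Bresler et al. (2018), also used by Buhai et al. (2024) and Kelner et al. (2024). We add a compression step, which concentrates the signal of $N$ samples into $m$ regression observations. In the next lemma, $\gamma$ is a free parameter.

**Lemma 5.** *Let $k\ge4$, $\gamma\in[2/k,1/2]$ and $t>0$, with*

$$t^2\gamma\le1,\qquad N\ge\max(m+1,\ 16kmt^2\gamma^2).$$

*A randomized polynomial-time map, which does not depend on $h$, turns $N$ planted samples into a pair $(A,y)$. Given $h$, its law is within $4e^{-m/16}$ in total variation of the following one: $A$ has $m$ independent rows $N(0,\Sigma_\gamma)$, and $y=tAh+\xi$ with $\xi\sim N(0,I_m)$ independent of $A$.*

*Proof.* Put $\nu=1+t^2\gamma\in[1,2]$. By Gaussian conditioning, the target law can be described as follows. First, $y\sim N(0,\nu I_m)$. Given $y$, the rows of $A$ are independent, with means $(t\gamma/\nu)y_ih$ and covariance $\Sigma_{\gamma/\nu}$.

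Write a planted sample as $(z_0,z)\in\mathbb R\times\mathbb R^p$. Its precision matrix is

$$I+(k+1)xx^t=\begin{pmatrix}2&-\sqrt k\,h^t\\-\sqrt k\,h&I+khh^t\end{pmatrix}.$$

Hence

$$z_0\sim N\Big(0,\frac{k+1}{k+2}\Big),\qquad z\mid z_0\sim N\Big(\frac{\sqrt k}{k+1}z_0h,\ \Sigma_{1/(k+1)}\Big).$$

Let $\mathbf z_0\in\mathbb R^N$ collect the first coordinates, and condition on it. Multiply the $N\times p$ matrix of remaining coordinates by an orthogonal matrix with first row $\mathbf z_0^t/\|\mathbf z_0\|$. The resulting rows $\zeta_0,\dots,\zeta_{N-1}$ are independent Gaussian vectors with covariance $\Sigma_{1/(k+1)}$. All are centred except $\zeta_0$, whose mean is $\rho h$, where $\rho=\sqrt k\,\|\mathbf z_0\|/(k+1)$ is known.

Draw $y\sim N(0,\nu I_m)$ independently, and set $r=t\gamma\|y\|/\nu$. By (3), outside an event of probability $4e^{-m/16}$,

$$\rho^2\ge\frac{kN}{2(k+1)(k+2)}\ge\frac N{4k},\qquad r^2\le2mt^2\gamma^2.$$

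These inequalities imply $(r/\rho)^2\le1/2$. If $(r/\rho)^2>1/2$, return an arbitrary pair.

Otherwise, let

$$\omega=\frac{1-\gamma/\nu}{1-1/(k+1)}.$$

Since $1/k\le\gamma/\nu\le1/2$, we have $1/2\le\omega\le1$. With fresh independent vectors $g_i\sim N(0,I_p)$, form

$$x_1=\frac r\rho\,\zeta_0+\sqrt{\omega-(r/\rho)^2}\,\zeta_1+\sqrt{1-\omega}\,g_1,$$

$$x_i=\sqrt\omega\,\zeta_i+\sqrt{1-\omega}\,g_i\qquad(2\le i\le m).$$

Given $\mathbf z_0$ and $y$, these are independent Gaussian vectors with covariance

$$\omega\Sigma_{1/(k+1)}+(1-\omega)I=\Sigma_{\gamma/\nu}.$$

The first has mean $rh$ and the others are centred. Stack them as rows, and multiply on the left by an orthogonal matrix with first column $y/\|y\|$. The result $A$ has mean $(t\gamma/\nu)yh^t$ and independent rows of covariance $\Sigma_{\gamma/\nu}$, as required. ∎

Return to the value of $\gamma$ in Step 1, and put

$$R^2=\frac{\theta\,k^{1-\varepsilon/2}}\gamma,\qquad N=\lceil16k^{2-\varepsilon/2}\rceil\ge m+1.$$

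Apply Lemma 5 to two disjoint batches of $N$ samples, with parameters

$$(\gamma_1,t_1^2)=\Big(\frac2k,\frac{R^2}m\Big),\qquad(\gamma_2,t_2^2)=\Big(\gamma,\frac{R^2}{m\theta\gamma}\Big).$$

Its conditions follow from (5) and $\theta\le k$:

$$t_1^2\gamma_1\le\frac{2k}{\gamma m}\le1,\qquad16kmt_1^2\gamma_1^2=\frac{64R^2}k\le\frac{64k^{1-\varepsilon/2}}\gamma\le N,$$

$$t_2^2\gamma_2\le\frac k{\gamma m}\le1,\qquad16kmt_2^2\gamma_2^2=16k^{2-\varepsilon/2}\le N.$$

Form $X$ as in (6), and stack the two response vectors into $Y$. Up to $o(1)$ in total variation, $X$ has the law of Step 1 and $Y=RXh+\xi$, with $\xi\sim N(0,I_n)$ independent of $X$. Under this law, given $X$ and $h$, the pair $(\sqrt5X,Y)$ is exactly the whitened data of the model $(\Psi,\Gamma/5)$ with signal

$$\alpha=Rh/\sqrt5.$$

The simulation never computes $\Psi$ or $\Gamma$.

#### Step 3. The test

Suppose that a polynomial-time whitened estimator satisfies (2). Run Step 2 on $\lceil\log k\rceil$ disjoint sets of samples, and apply the estimator to each pair $(\sqrt5X,Y)$. Take $k$ further samples, and let $z_1,\dots,z_k\in\mathbb R^p$ be their last $p$ coordinates. Declare "planted" if some output $\hat\alpha$ satisfies

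$$\sum_{i=1}^k\langle z_i,\hat\alpha\rangle^2<\frac k2\|\hat\alpha\|^2.$$

This test runs in polynomial time and uses $2N\lceil\log k\rceil+k\le k^{2-\varepsilon/3}$ samples for large $k$.

Under the null law, the $z_i$ are standard Gaussian and independent of the outputs. By (3), the test errs with probability at most $2\lceil\log k\rceil e^{-k/16}$.

Under the planted law, condition on $h$. The runs are then independent. By Lemmas 4 and 5 and (2), each has probability at least $1/2-o(1)$ of returning a vector with

$$\|\hat\alpha-Rh/\sqrt5\|^2\le\frac ns\theta k^{1-\varepsilon}=2400\,k^{-\varepsilon/2}(\log p)\,R^2=o(R^2).$$

With probability $1-o(1)$ some run does so, and for the first such run $\|\hat\alpha/\|\hat\alpha\|-h\|=o(1)$. The $z_i$ are independent of this output and have covariance $\Sigma_{2/(k+2)}$. Hence $\langle z_i,\hat\alpha\rangle$ has conditional variance $o(\|\hat\alpha\|^2)$. By Markov's inequality, the test declares "planted" with probability $1-o(1)$.

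This contradicts (H), and Theorem 3 is proved. ∎

**Remark 1.** For $\theta=k$, one screening pass solves these instances on the original data. Since $Qh=0$ and $f\perp h$, equation (8) gives

$$Gh=h+f+m^{-1}A_1^tA_1h.$$

Conditioning on $A_1h$ as in Lemma 4, the last term has supremum norm at most

$$4k^{-3/2}+4\sqrt{\frac{\log p}{km}}=o(k^{-1/2})$$

with probability $1-o(1)$. By (7), $\|f\|_\infty\le k^{-1/2}/200$. Also $\|\Psi^t\eta\|_\infty\le2\sqrt{\log p}=o(R/\sqrt k)$ with probability $1-o(1)$. The $k$ largest entries of $|\Psi^tZ|$ are then exactly those indexed by $\mathcal S$, and least squares on these columns has squared error $O(k\log p)$.
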